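\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\M{{\mathcal M}}
\def\W{{\mathcal W}}
\def\RR{{\mathcal R}}
\def\w{{\bf w}}
\def\eps{\varepsilon}
\allowdisplaybreaks

\title{\bf Barycentric model aggregation beyond the real line: three known models can carry the full curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a distribution can be learned from $n$ observations when it is a Wasserstein barycenter of a few known candidate models, so that only the weights are unknown. On the real line, the rate $n^{-1/2}$ is attainable for any fixed candidates with finite second moments. We show that in dimension $d\ge3$, three absolutely continuous candidates on the unit cube can make the problem as hard as having no model: the worst-case minimax rate is $n^{-1/d}$ in $\W_1$, and also in $\W_2$ when $d\ge5$. Up to a logarithmic factor, the lower bound holds for one fixed triple, almost surely and for almost every weighting vector, although the weights can be estimated at the parametric rate. In the construction, the optimal coupling iterates the tent map on a ratio of weights while concealing most of the relevant digits from the sample. If only second moments are assumed, the minimax rate in $\W_2$ for three fixed candidates can be arbitrarily slow in every dimension $d\ge2$.
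\end{abstract}

\section{Introduction}\label{sec-1}

When several probability models describe the same quantity, it is natural to combine them and let the data choose the weights. The statistical appeal is that a whole distribution is replaced by a few unknown numbers. In regression with Gaussian noise, for instance, convex aggregation of a fixed number of candidates costs a squared error of order $1/n$, whatever the dimension of the data \citep{T03}. This paper examines whether the same economy is available when distributions are combined through their Wasserstein barycenter \citep{AC11}.

\citet{APY25} study this procedure on the real line. They fit the weights by minimizing the distance between the barycenter and the empirical distribution of the target. Assuming only finite second moments, they prove almost sure consistency of the fitted barycenter and, when the optimal weights are unique, of the fitted weights. They give no rate. Their argument passes from weights to distributions by continuity, and their experiments suggest that the weights are the harder of the two to recover. The same calibration problem is used for multivariate data, where the weights are called barycentric coordinates \citep{BPC16}. There, \citet{W22} obtain dimension-dependent upper bounds for the coordinates under smoothness of the transport maps, and \citet{MMA25} obtain dimension-free rates for the coordinates of entropically regularized barycenters.

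Our question should be distinguished from estimating a barycenter with prescribed weights from samples of the candidates \citep{PPC25,LZC26}. There the unknown is infinite-dimensional, and the familiar lower bounds for estimating a measure already apply \citep{SP18,NB22}. Here the candidates are known exactly, the target is exactly one of their barycenters, and with three candidates only two real numbers are unknown. The closest results that we know concern stability. \citet{CDM24} prove H\"older dependence of the barycenter on the candidates and the weights when, for example, a candidate of positive weight has a density bounded above and below on a convex body. They also give absolutely continuous examples with arbitrarily small H\"older exponents in the candidates. For the stability of the associated maps, see \citet{HZ26}. A small H\"older exponent cannot produce a curse of dimensionality in our problem, since a H\"older image of a simplex has only logarithmic metric entropy. We know of no earlier lower bound showing such a curse in this setting.

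The main contribution of the paper is that the curse appears in full with three candidates. For $d\ge3$ and each $n$, we construct three smooth positive densities on $[0,1]^d$ for which every estimator has worst-case error at least $c_dn^{-1/d}$ (Theorem \ref{th-1}). The empirical measure, which ignores the candidates, attains this order in $\W_1$, and in $\W_2$ when $d\ge5$. We then construct a single absolutely continuous triple for which every sequence of estimators eventually errs by at least $n^{-1/d}(\log n)^{-3}$, almost surely and for almost every weighting vector (Theorem \ref{th-2}). The weights of this triple can be estimated at rate $n^{-1/2}$, so the order of difficulty observed on the line is reversed. Finally, under the second-moment assumption of \citet{APY25} alone, no uniform rate can be guaranteed in any dimension $d\ge2$ (Theorem \ref{th-3}). These examples use highly concentrated densities, and so are compatible with the stability theory above.

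The construction draws on several known ideas. Parametric linear programs can have exponentially many breakpoints \citep{M80}, even on the Klee--Minty cube \citep{G13}. We use a program of this type, based on the expansion of a parabola in iterates of the tent map \citep{Y17} and on folding inequalities like those of \citet{BN01}. Linear programs can be encoded by coupled flows \citep{I78} and by three-way transportation problems \citep{DO06}, and \citet{BP21} use geometric gadgets for three measures to prove computational hardness. Two further properties are needed here. The program must be packed into $\R^d$ with constant overhead in mass and volume, in order to reach the exponent $1/d$. It must also conceal its parameter: for discrete candidates, the position of a single observation typically reveals the weights.

Section \ref{sec-2} sets up the problem and records what is possible on the line and with two candidates. Section \ref{sec-3} contains the construction and the main lower bounds. Section \ref{sec-4} treats unbounded supports, and Section \ref{sec-5} concludes. Auxiliary proofs are collected in the appendices.

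\section{The model aggregation setup in several dimensions}\label{sec-2}

Let $\mathcal P_2(\R^d)$ be the set of probability measures with finite second moment, and let $\W_p$, $p\in\{1,2\}$, be the Wasserstein distance of order $p$. Recall that $\W_1\le\W_2$. We write $|U|$ for the Lebesgue measure of a set and $\|\mu\|_\infty$ for the essential supremum of a density. For candidates $\M=\{\mu_1,\dots,\mu_J\}\subset\mathcal P_2(\R^d)$ and $\w$ in the unit simplex $\Delta_J$, a barycenter is a measure
$$\mu_B(\w)\in\arg\min_{\mu}\sum_{j=1}^Jw_j\W_2^2(\mu,\mu_j).$$
We use the following facts from \citet[Sections 3--5]{AC11} and \citet{LL17}.
\begin{itemize}
\item[(B1)] If all candidates are absolutely continuous, the barycenter is unique. For arbitrary candidates and positive weights, the barycenters are the laws of $\sum_jw_j\xi_j$ under the couplings of $\mu_1,\dots,\mu_J$ that minimize the expectation of
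$$C_\w(\xi)=\sum_{j<j'}w_jw_{j'}|\xi_j-\xi_{j'}|^2.$$
\item[(B2)] If $w_j>0$ and $\mu_j$ has a bounded density, then $\|\mu_B(\w)\|_\infty\le w_j^{-d}\|\mu_j\|_\infty$.
\item[(B3)] If the weights converge, the candidates converge in $\W_2$, and the limiting barycenter is unique, then the barycenters converge to it in $\W_2$.
\end{itemize}

Throughout, $\M$ is known and we observe independent variables $X_1,X_2,\dots$ with law $\mu_0=\mu_B(\w)$, where $\w$ is unknown. Their joint law is $\PP_\w$. An estimator $\widehat\mu_n$ is any measurable function of $X_1,\dots,X_n$ whose values are probability measures. It need not be a barycenter. The minimax risk of the barycentric class is
$$\RR_{n,p}(\M)=\inf_{\widehat\mu_n}\ \sup_{\w\in\Delta_J}\E_\w\,\W_p\big(\widehat\mu_n,\mu_B(\w)\big).$$

Let $\mu_{0,n}$ be the empirical measure. The calibrated barycenter $\mu^*_{B,n}$ minimizes $\W_p(\cdot,\mu_{0,n})$ over the barycentric class. For $d=1$ and $p=2$, this is the estimator of \citet{APY25} with known candidates. Since $\mu_0$ belongs to the class, the triangle inequality gives
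\begin{equation}\label{cal}
\W_p(\mu^*_{B,n},\mu_0)\le2\,\W_p(\mu_{0,n},\mu_0),
\end{equation}
so consistency holds in every dimension. If $\mu_0$ is supported in $[0,1]^d$, Theorem 1 of \citet{FG15} yields
\begin{equation}\label{FG}
\E\,\W_p^p(\mu_{0,n},\mu_0)\le C_d\,n^{-p/d}\qquad\text{for }d>2p.
\end{equation}
These bounds make no use of the small number of parameters. The next proposition, proved by standard arguments in Appendix \ref{app-A}, gives two cases in which it can be exploited.

\begin{proposition}\label{prop-1}
(a) For every finite $\M\subset\mathcal P_2(\R)$, we have $\RR_{n,2}(\M)\le C_\M n^{-1/2}$.

(b) If $\M$ consists of two absolutely continuous measures on $[0,1]^d$ and $n\ge2$, then, with a universal constant $C$,
$$\RR_{n,p}(\M)\le C\sqrt d\,(\log n/n)^{1/(2p)},\qquad p\in\{1,2\}.$$
\end{proposition}

\section{Lower bounds for barycentric estimation through a variational construction}\label{sec-3}

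For three candidates we parametrize the interior of the simplex by
$$\w(s,t)=\big((1-s)(1-t),\,(1-s)t,\,s\big),\qquad s,t\in(0,1),$$
and write $\nu_{s,t}=\mu_B(\w(s,t))$. We first describe the mechanism. The barycenter will occupy about $N$ small boxes, separated by distances of order at least $N^{-1/d}$. The masses of these boxes encode a number of binary digits of $t$ proportional to $N$. An estimator must recover many of these digits in order to have error much below $N^{-1/d}$. On the other hand, the boxes do not depend on $t$, and the density of the barycenter is at most a constant times the uniform density on their union. Each observation therefore carries a bounded amount of information on $t$, and order $N$ observations are needed.

\subsection{Preliminaries on the tent map}\label{sec-3.1}

Let $T(x)=\min\{2x,2-2x\}$ on $[0,1]$, and let $T^k$ be its $k$-th iterate. On the polytope
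$$P_N=\{x=(x_0,\dots,x_N)\in[0,1]^{N+1}:\ x_k\le T(x_{k-1}),\ k=1,\dots,N\},$$
consider for $t\in[0,1]$ the linear program
\begin{equation}\label{LP}
\max_{x\in P_N}\Psi_t(x),\qquad \Psi_t(x)=(2t-1)x_0+\sum_{k=1}^N4^{-k}x_k.
\end{equation}
Its near-maximizers follow the orbit of $t$, and this orbit is hard to guess.

\begin{proposition}\label{prop-2}
(a) If $x\in P_N$ and $\Psi_t(x)\ge\max_{P_N}\Psi_t-4^{-N-1}$, then
$$|x_k-T^k(t)|\le(k+1)2^{k-N},\qquad k=0,\dots,N.$$
(b) For any real numbers $v_0,\dots,v_{K-1}$,
$$\Big|\Big\{t\in[0,1]:\ \sum_{k=0}^{K-1}|T^{2k}(t)-v_k|<K/16\Big\}\Big|\le e^{-K/8}.$$
\end{proposition}

\begin{proof}
(a) Put $g(x)=x(1-x)$ and $\sigma_k=T(x_{k-1})-x_k\ge0$. We have $4g=1-(1-T)^2$ and $(1-x_k)^2\ge(1-T(x_{k-1}))^2+\sigma_k^2$. Hence
$$4g(x_{k-1})\ge x_k+g(x_k)+\sigma_k^2,$$
with equality if $\sigma_k=0$. Multiplying by $4^{-k}$ and summing gives
$$\Psi_t(x)\le t^2-(x_0-t)^2-\sum_{k=1}^N4^{-k}\sigma_k^2-4^{-N}g(x_N).$$
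Equality holds for the orbit of $t$, so $\max\Psi_t\ge t^2-4^{-N-1}$. The hypothesis then forces $|x_0-t|\le2^{-N}$ and $\sigma_k\le2^{k-N}$. Since $T$ is $2$-Lipschitz, the claim follows by induction on $k$.

(b) Let $t$ be uniform on $[0,1]$. All its iterates are then uniform. Given $T^{2k+2}(t)=y$, which determines all later iterates, $T^{2k}(t)$ is uniform on the four points
$$y/4,\qquad 1/2+y/4,\qquad 1/2-y/4,\qquad 1-y/4.$$
The first two differ by $1/2$, and so do the last two. Thus $|T^{2k}(t)-v_k|\ge1/4$ with conditional probability at least $1/2$. By the Azuma--Hoeffding inequality, applied in decreasing order of $k$, the probability that fewer than $K/4$ of these events occur is at most $e^{-K/8}$.
\end{proof}

\subsection{Realization of problem \eqref{LP} by three candidate models}\label{sec-3.2}

Fix $d\ge3$ and an even integer $L\ge4$, and put
$$N=L^d,\qquad M=5L^2,\qquad R=4L^{d-2}.$$
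We first express $P_N$ through circulations on $R$ copies of a planar graph, which we call layers.

Divide $[0,16L]^2$ into squares of side $4$. Traverse the odd rows alternately to the right and to the left, crossing each even row through its square at the appropriate end. This path has at least $8L^2\ge M+3$ squares. Call its first squares $S_{-1},S_0,\dots,S_{M+1}$. Their corners and sides form a graph with $3M+10\le25L^2$ edges. Each new square adds two vertices and three edges, so the boundaries of the squares form a basis of the space of circulations. Orient each edge counterclockwise around the last square containing it.

A family of circulations $\phi(\cdot,i)$, one for each layer $i=1,\dots,R$, is thus described by arbitrary vectors $H_r\in\R^R$, $-1\le r\le M+1$, through
\begin{equation}\label{height}
\phi(e,\cdot)=\begin{cases}H_r,& e\text{ belongs only to }S_r,\\ H_r-H_{r-1},& e\text{ is shared by }S_{r-1}\text{ and }S_r.\end{cases}
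\end{equation}
Every square has edges of the first kind. To each edge $e$ we shall attach a partition $\Pi_e$ of the layers into blocks of at most eight consecutive integers, and intervals $[\alpha_{e,i},\beta_{e,i}]\subset[-4,4]$ containing $0$. The family $\phi$ is \emph{admissible} if
\begin{equation}\label{adm}
\alpha_{e,i}\le\phi(e,i)\le\beta_{e,i}\quad\text{for all }e,i,\qquad \sum_{i\in G}\phi(e,i)=0\quad\text{for all }e\text{ and }G\in\Pi_e.
\end{equation}
By \eqref{height}, these data let us prescribe blocks on which $H_r$ sums to zero, bounds on its entries, and bounds on the differences between neighbouring squares. An endpoint that is not specified below is $-4$ or $4$.

Split the layers into $L^{d-2}$ consecutive groups of four. Odd-numbered groups run from $S_0$ to $S_M$, and even-numbered groups run from $S_M$ to $S_0$. Along its run, the four entries of a group obey rows $0,1,2,3,4,0,1,\dots,4,0$ of Table \ref{tab-1}. In row $0$ we also require the first entry to lie in $[0,1]$. At the first square of a run, the comparison with the preceding square is omitted.

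\begin{table}[ht]
\centering\small
\caption{Constraints on one group. In the last column, $x$ is the first entry in row $0$, and $x'$ is the first entry in the next occurrence of row $0$.}\label{tab-1}
\begin{tabular}{cccll}
\toprule
Row&Blocks&Zero entries&Comparison with preceding square&Resulting entries\\
\midrule
0&$1234$&$2,3$&entries $1,4$ equal&$(x,0,0,-x)$\\
1&$12,\ 34$&none&entries $1,4$ equal&$(x,-x,x,-x)$\\
2&$1234$&$3$&entries $2,4$ equal&$(2x,-x,0,-x)$\\
3&$1234$&$2,4$&entry $1$ equal&$(2x,0,-2x,0)$\\
4&$12,\ 34$&none&entry $1$ does not increase,&$(x',-x',x',-x')$\\
&&&entry $3$ increases by at most $2$&\\
\bottomrule
\end{tabular}
\end{table}

The two end squares join consecutive groups. An odd-numbered group is joined to the next one on $S_{M+1}$, and an even-numbered group is joined to the next one on $S_{-1}$. On that square, the eight layers of the pair form one block, the six middle entries are zero, and the first and last entries equal those on the neighbouring square. A group without a partner on an end square forms one block there, with all entries zero. Finally, an edge shared with an end square receives the blocks of that square, and on every other shared edge the blocks are the groups.

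\begin{proposition}\label{prop-3}
The admissible families $\phi$ are in one-to-one linear correspondence with the points $x\in P_N$. Moreover, there are distinct pairs $(e_k,G_k)$, $k=0,\dots,N$, with $G_k=\{i_k,\dots,i_k+3\}\in\Pi_{e_k}$ and $[\alpha_{e_k,i_k},\beta_{e_k,i_k}]=[0,1]$, such that
$$\phi(e_k,\cdot)=(x_k,0,0,-x_k)\quad\text{on }G_k.$$
\end{proposition}

\begin{proof}
Row $0$ has the displayed form. In each of rows $1,2,3$, every block has exactly one entry that is neither zero by prescription nor copied from the preceding square. The block sum determines this entry, giving the displayed vector. Row $4$ is determined in the same way by the following row $0$. Its two inequalities read $x'-2x\le0$ and $x'+2x\le2$, that is, $x'\le T(x)$. On an end square, the block sum equates the last variable of one group with the first variable of the next. Each group performs $L^2$ steps, so we obtain a point of $P_N$.

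Conversely, any point of $P_N$ defines such vectors $H_r$. Their entries have modulus at most $2$, so the unspecified bounds hold. A block on a shared edge is a union of blocks of each adjacent square, so its sum vanishes as well. For $(e_k,G_k)$ take an unshared edge of a square, and a group, at which $x_k$ appears in row $0$.
\end{proof}

We now turn these constraints into the marginal conditions of a transport problem. For a cube $Q$ and a finite signed measure $\rho$, let $\|\rho\|_Q$ be the supremum of $\int f\,d\rho$ over the $1$-Lipschitz functions that vanish outside $Q$. For probability measures, $\|\rho-\nu\|_Q\le\W_1(\rho,\nu)$. Put $A=6400\cdot2^d$ and $c_0=10^{-8}$.

\begin{proposition}\label{prop-4}
Let $d\ge3$, let $L\ge4$ be even, and let $I=[\eta,1-\eta]$ with $0<\eta<1/2$. There are three probability measures with bounded densities and supports in the interior of $Q=[0,1]^d$ such that the following hold for every $s\in I$.
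\begin{itemize}
\item[(a)] There is an open set $U_s$ with $|U_s|\,\|\mu_3\|_\infty\le A$ and $\nu_{s,t}(U_s)=1$ for all $t\in I$.
\item[(b)] For every finite measure $\rho$,
$$\big|\{t\in I:\ \|\rho-\nu_{s,t}\|_Q<c_0\,s(1-s)/L\}\big|\le e^{-L^d/32}.$$
\end{itemize}
\end{proposition}

\begin{proof}
We work in $\R^2\times\R^{d-2}$, inside a cube of side $17L$ containing $[-1,16L+1]^d$, and rescale at the end. The proof has six steps.

\medskip\noindent\emph{Step 1: Masses.} Split each edge $e$ at its midpoint $b_e$ into the half-edge $(e,-)$ at its tail and the half-edge $(e,+)$ at its head. Let $a_h$ be the vertex on a half-edge $h$. The three measures will consist of pieces with the respective labels
$$(a,i),\qquad(e,i),\qquad(h,G).$$
Here $a$ is a vertex, $i$ is a layer, and $G$ is a block of the edge containing $h$. For a half-edge $h$ of $e$, the \emph{route} $(h,i)$ is the triple of labels $((a_h,i),(e,i),(h,G))$ with $i\in G\in\Pi_e$. There are at most $2\cdot25L^2R=200N$ routes.

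Put $Z=\sum_{e,i}(\beta_{e,i}-\alpha_{e,i})$, so that $N\le Z\le800N$. To an array $\phi$ associate the route masses
\begin{equation}\label{mass}
\frac{\phi(e,i)-\alpha_{e,i}}Z\ \text{ on }((e,-),i),\qquad\frac{\beta_{e,i}-\phi(e,i)}Z\ \text{ on }((e,+),i).
\end{equation}
The masses of the labels are defined as the three marginals of \eqref{mass} for $\phi=0$.

A nonnegative array on the routes has the correct second marginal exactly when it has the form \eqref{mass} with $\alpha\le\phi\le\beta$. Its first marginal is then correct exactly when inflow equals outflow at every vertex of every layer. Its third marginal is correct exactly when the block sums in \eqref{adm} vanish. By Proposition \ref{prop-3}, the arrays on the routes with the correct marginals therefore correspond to the points $x\in P_N$. Writing $h_k=(e_k,-)$, the route $(h_k,i_k)$ has mass $x_k/Z$.

\medskip\noindent\emph{Step 2: Positions.} Let $\theta=(1,L,\dots,L^{d-3})\in\R^{d-2}$. Expansion in base $L$ provides distinct points $y_i\in\{0,\dots,4L\}^{d-2}$ with $\langle\theta,y_i\rangle=i$, for $i=1,\dots,R$. Fix $\lambda>0$ such that
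\begin{equation}\label{lam}
\lambda R^2\le\eta^4/8,\qquad\lambda R|\theta|\le\eta/4.
\end{equation}
For a block $G$ put $c_G=(\min G+\max G)/2$. Define
$$\gamma_{h_0,G_0}=\frac1{24},\qquad\gamma_{h_k,G_k}=-\frac{4^{-k}}{24}\quad(1\le k\le N),\qquad\gamma_{h,G}=0\quad\text{otherwise}.$$
Let $0<\eps\le1/12$ be small. Below, the constants in $O(\cdot)$ and the required smallness of $\eps$ depend on $d,L,\eta,\lambda$, but not on $s,t\in I$.

For a half-edge $h$ of $e$, choose orthonormal planar coordinates $z=(z',z'')$ in which $a_h=(0,0)$ and $b_e=(2,0)$. In these coordinates set
$$D_h=[1/2,3/2]\times[o_h-\eps,o_h+\eps],$$
where $o_{h_0}=1/4$ and $o_h=0$ for $h\ne h_0$. Let $u$ be the second coordinate vector of $h_0$. By a small cube we mean an axis-parallel cube of side $2\eps^2$. The mass of each label is spread uniformly on the following piece:
\begin{itemize}
\item for $(a,i)$ in $\mu_1$, the small cube centred at $(a,y_i)$;
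\item for $(e,i)$ in $\mu_2$, the small cube centred at $(b_e,y_i)$, translated by $(\eps u,0)$ if $(e,i)=(e_0,i_0)$;
\item for $(h,G)$ in $\mu_3$, the product of $D_h$ and the small cube of $\R^{d-2}$ centred at $(\lambda c_G+\eps\gamma_{h,G})\theta$.
\end{itemize}
For small $\eps$, the pieces of each measure are disjoint.

\medskip\noindent\emph{Step 3: The cost.} Put
$$\chi_G(i)=(i-\min G)(i-\max G),\qquad\kappa(e,i)=\min_{G\in\Pi_e}\chi_G(i).$$
We have $\chi_G(i)\le0$ for $i\in G$ and $\chi_G(i)\ge1$ for $i\notin G$. Hence, for $G\in\Pi_e$, the difference $\chi_G(i)-\kappa(e,i)$ is zero if $i\in G$ and at least $1$ otherwise.

Consider points with arbitrary labels $(a,i)$, $(e',i')$ and $(h,G)$. Let $e$ be the edge containing $h$, and let $z\in D_h$ be the planar part of the third point. Define
\begin{align*}
\Phi={}&w_1w_2\big(|a-b_{e'}|^2-4+|y_i-y_{i'}|^2\big)\\
&+w_1w_3\big(|z-a|^2-|z-a_h|^2\big)+w_2w_3\big(|z-b_{e'}|^2-|z-b_e|^2\big)\\
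&+\lambda w_3\big(w_1\chi_G(i)+w_2\chi_G(i')-(w_1+w_2)\kappa(e',i')\big).
\end{align*}
On a route, $\Phi=0$. We claim that $\Phi\ge\tau:=\lambda\eta^2$ off the routes.

The first three brackets are nonnegative, and one of them is at least $1/2$ unless $i=i'$, $a=a_h$ and $e'=e$. For the first bracket this holds because $|a-b_{e'}|\ge2$ and the $y_i$ are distinct lattice points. For the other two, $|z-a_h|^2$ and $|z-b_e|^2$ are less than $5/2$. All other vertices and midpoints are at distance at least $5/2$ from $z$, except possibly the midpoints $(0,\pm2)$. For these, the bracket equals $4(z'\mp z'')\ge2/3$.

Each weight is at least $\eta^2$, and the last term of $\Phi$ is at least $-2\lambda R^2$. So if one of the three equalities fails, \eqref{lam} gives $\Phi\ge\eta^4/4\ge\tau$. If all three hold and $i\notin G$, then $\Phi\ge\lambda s(1-s)\ge\tau$. This proves the claim.

Now evaluate $C_\w-\Phi$ at the unperturbed points $(a,y_i)$, $(b_{e'},y_{i'})$, $(z,\lambda c_G\theta)$. The result is a sum of functions of one point each, because
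$$|y_i-\lambda c_G\theta|^2-\lambda\chi_G(i)=\big(|y_i|^2-\lambda i^2\big)+\big(\lambda^2c_G^2|\theta|^2-\lambda\min G\max G\big).$$
Such a sum has the same integral under all couplings and can be discarded.

Passing to the actual points changes the cost by $O(\eps)$. On a route $(h,i)$, only two changes are of first order. The shift $\eps\gamma_{h,G}\theta$ contributes $-2\eps s(1-s)\gamma_{h,G}\,i$, together with a function of the third label that we also discard. The shift $\eps u$ is orthogonal to $e_0$ and contributes $-2\eps w_2w_3\langle u,z-b_{e_0}\rangle$ on the two routes through $(e_0,i_0)$. The inner product is $1/4+O(\eps)$ on $(h_0,i_0)$ and $O(\eps)$ on the other route. Since $w_2w_3=s(1-s)t$, we obtain a cost $\widetilde C$ with the same optimal couplings as $C_\w$, for which
\begin{equation}\label{red}
\widetilde C=-\eps s(1-s)\Big(2\gamma_{h,G}\,i+\frac t2\,{\bf 1}_{\{(h,i)=(h_0,i_0)\}}\Big)+O(\eps^2)
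\end{equation}
on the routes, and $\widetilde C\ge\tau/2$ off the routes.

\medskip\noindent\emph{Step 4: The optimal coupling.} Let $\pi$ be optimal, and let $\omega$ be its mass off the routes. Lemma \ref{lem-1} in Appendix \ref{app-B} gives a coupling $\pi'$ carried by the routes with $\|\pi-\pi'\|_1\le C_*\omega$, where $C_*$ does not depend on $\eps$. Hence
$$0\le\int\widetilde C\,d(\pi'-\pi)\le\big(O(\eps)C_*-\tau/2\big)\omega.$$
For small $\eps$ this forces $\omega=0$. By Step 1, the route masses of $\pi$ correspond to some $x\in P_N$. Conversely, every point of $P_N$ comes from a coupling, obtained by using a product measure on each route.

By Proposition \ref{prop-3}, $\sum_{i\in G_k}i\,\phi(e_k,i)=-3x_k$. Integrating \eqref{red} therefore shows that any coupling corresponding to $x$ has cost
$$\text{constant}-\frac{\eps s(1-s)}{4Z}\,\Psi_t(x)+O(\eps^2),$$
where the constant does not depend on the coupling. Thus the point $x$ associated with $\pi$ satisfies $\Psi_t(x)\ge\max\Psi_t-O(\eps)$. For small $\eps$, Proposition \ref{prop-2}(a) and $N\ge64$ give
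\begin{equation}\label{orbit}
|x_k-T^k(t)|\le N2^{-N/2}\le1/32,\qquad0\le k<N/2.
\end{equation}

\medskip\noindent\emph{Step 5: Proof of (a).} On the route $(h,i)$, the point $\sum_jw_j\xi_j$ lies in the open box $U(h,i)$ defined as follows. Its planar part, in the coordinates of $h$, is
$$(s/4,\,2-s/4)\times(so_h-2\eps,\,so_h+2\eps).$$
Its remaining part is the open cube of side $4\eps^2$ centred at
$$(1-s)y_i+s(\lambda c_G+\eps\gamma_{h,G})\theta.$$
Indeed, the first coordinate is within $\eps^2$ of $2w_2+sz'\in[s/2,2-s/2]$, and the other coordinates are read off from Step 2. These boxes do not depend on $t$. Their union $U_s$ carries $\nu_{s,t}$, by (B1) and Step 4.

Each piece of $\mu_3$ has volume $V=2\eps(2\eps^2)^{d-2}$ and mass at most $32/Z$. Each box has volume at most $2^dV$. Hence
$$|U_s|\,\|\mu_3\|_\infty\le200N\cdot2^dV\cdot\frac{32}{NV}=A.$$
This product is unchanged by rescaling.

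\medskip\noindent\emph{Step 6: Proof of (b).} Two distinct boxes $U(h,i)$ and $U(h',i')$ are at distance at least $\delta=s(1-s)/8$. If $i\ne i'$, their last $d-2$ coordinates separate them by at least $1-s-\lambda R|\theta|-O(\eps)\ge(1-s)/2$. If $h\ne h'$, we may assume $h'\ne h_0$. In the coordinates of $h$, the half-edge $h'$ lies in $\{z'\le0\}$, $\{z'\ge2\}$ or $\{|z''|\ge4\}$. The planar parts are then separated by at least $s/4-2\eps\ge s/8$.

Let $K=N/4$. For $0\le k<K$ put
$$f_k=\big(\delta/2-\operatorname{dist}(\cdot,U(h_{2k},i_{2k}))\big)_+,\qquad v_k=\frac{2Z}\delta\int f_k\,d\rho.$$
By the separation, every sum $\sum_k\pm f_k$ is $1$-Lipschitz, and $\int f_k\,d\nu_{s,t}=\delta x_{2k}/(2Z)$. These functions vanish outside the ambient cube, and the numbers $v_k$ do not depend on $t$. By Proposition \ref{prop-2}(b) and \eqref{orbit}, for all $t\in I$ outside a set of measure at most $e^{-N/32}$,
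$$\max_{\pm}\int\sum_k\pm f_k\,d(\rho-\nu_{s,t})=\frac\delta{2Z}\sum_{k<K}|v_k-x_{2k}|\ge\frac\delta{1600N}\cdot\frac N{128}.$$
Rescaling to the unit cube divides this bound by $17L$, which leaves more than $c_0s(1-s)/L$.
\end{proof}

\subsection{Statistical limits of barycentric aggregation}\label{sec-3.3}

The two parts of Proposition \ref{prop-4} are combined by a change of measure. Let $(\nu_t)_{t\in I}$ be a measurable family of laws whose restrictions to a set $U$ are all bounded by one finite measure $\Lambda$. Let $\mathcal E_t\subset(\R^d)^n$ be jointly measurable events. Suppose that for each fixed sample, the set of $t$ for which it lies in $\mathcal E_t$ has measure at most $\omega$. Tonelli's theorem then gives
\begin{equation}\label{change}
\int_I\nu_t^{\otimes n}(\mathcal E_t\cap U^n)\,dt\le\int_I\Lambda^{\otimes n}(\mathcal E_t)\,dt\le\Lambda(\R^d)^n\,\omega.
\end{equation}
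We first let the candidates depend on the sample size, as is usual in minimax aggregation.

\begin{theorem}\label{th-1}
Let $d\ge3$ and $J\ge3$. There is $c_d>0$ such that, for every $n$, some collection $\M$ of $J$ measures with $C^\infty$ and strictly positive densities on $[0,1]^d$ satisfies
$$\RR_{n,2}(\M)\ge\RR_{n,1}(\M)\ge c_d\,n^{-1/d}.$$
Consequently, if $p\in\{1,2\}$ and $d>2p$, the supremum of $\RR_{n,p}(\M)$ over collections of $J$ absolutely continuous measures on $[0,1]^d$ has exact order $n^{-1/d}$. Both the empirical measure and the calibrated barycenter attain this order.
\end{theorem}

\begin{proof}
Additional candidates can receive weight zero, so let $J=3$. Take $s=1/2$ and $I=[1/4,3/4]$. Let $L\ge4$ be the least even integer with $(2^dA)^ne^{-L^d/32}\le1/8$, so that $L\le C_dn^{1/d}$. Let $\mu_j$, $\nu_t=\nu_{1/2,t}$ and $U=U_{1/2}$ be given by Proposition \ref{prop-4}, and put $\zeta=c_0/(4L)$.

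Mollify each $\mu_j$ and mix it with a small amount of the uniform law on the cube. This gives smooth positive densities $\mu_j'$ with $\|\mu_3'\|_\infty\le\|\mu_3\|_\infty$. Let $\nu_t'$ be their barycenters. As the perturbation vanishes, (B3) gives $\nu_t'\to\nu_t$ for each $t$, and so $\nu_t'(U)\to1$ because $U$ is open. By dominated convergence, we can fix the perturbation so that
$$n\int_I\nu_t'(U^c)\,dt\le\frac18,\qquad\int_I\W_1(\nu_t',\nu_t)\,dt\le\frac\zeta8.$$

By (B2), the restriction of $\nu_t'$ to $U$ is bounded by $2^d\|\mu_3\|_\infty$ times Lebesgue measure on $U$, whose total mass is at most $2^dA$. For an arbitrary estimator, apply \eqref{change} and Proposition \ref{prop-4}(b) to $\mathcal E_t=\{\W_1(\widehat\mu_n,\nu_t)<\zeta\}$. We obtain
$$\int_I(\nu_t')^{\otimes n}(\mathcal E_t)\,dt\le\frac18+\frac18.$$
Since $|I|=1/2$, it follows that $\int_I\E\,\W_1(\widehat\mu_n,\nu_t')\,dt\ge\zeta/4-\zeta/8$, where the sample is drawn from $\nu_t'$. Thus the minimax risk is at least $\zeta/4$. The upper bounds follow from \eqref{cal} and \eqref{FG}.
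\end{proof}

The target in Theorem \ref{th-1} belongs to the barycentric class. The theorem therefore rules out any oracle inequality for $\W_p$ whose remainder is $o(n^{-1/d})$ uniformly over the candidates, whatever its leading constant. The asymptotic regime of \citet{APY25} keeps the candidates and the target fixed, and the next result shows that the obstruction persists there.

\begin{theorem}\label{th-2}
For every $d\ge3$, there are three absolutely continuous probability measures on $[0,1]^d$ with the following properties.
\begin{itemize}
\item[(a)] Some estimator of the weights satisfies $\E_\w|\widehat\w_n-\w|^2\le C/n$ for all $n$ and $\w\in\Delta_3$.
\item[(b)] For every sequence of estimators $\widehat\mu_n$ and Lebesgue-almost every $\w\in\Delta_3$, it holds $\PP_\w$-almost surely that
$$\W_1\big(\widehat\mu_n,\mu_B(\w)\big)\ge n^{-1/d}(\log n)^{-3}\qquad\text{for all large }n.$$
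\item[(c)] For every $\w$ with positive entries and all sufficiently small $\delta>0$,
$$\sup_{|\w'-\w|\le\delta}\W_1\big(\mu_B(\w'),\mu_B(\w)\big)\ge\big(\log(1/\delta)\big)^{-1/d}\big(\log\log(1/\delta)\big)^{-3}.$$
In particular, the continuous map $\w\mapsto\mu_B(\w)$ is H\"older continuous at no interior point.
\end{itemize}
The bounds in (b) and (c) also hold for $\W_2$.
\end{theorem}

\begin{proof}
Choose masses $m_\ell$ summing to one and side lengths $\varrho_\ell$, both proportional to $\ell^{-5/4}$, for $\ell\ge1$. Place cubes $Q_\ell$ with these sides in a row, leaving a gap $2\sqrt d\,\varrho_\ell$ after $Q_\ell$. If $\varrho_1$ is small enough, they fit in $[0,1]^d$.

In $Q_1$ put any three bounded probability densities $\mu_j^1$ with affinely independent means $z_j$. For $\ell\ge2$, put in $Q_\ell$ a rescaled copy $\mu_j^\ell$ of the measures of Proposition \ref{prop-4}, with $L=2^\ell$ and $\eta=2^{-\ell}$. Set $\mu_j=\sum_\ell m_\ell\mu_j^\ell$. By Lemma \ref{lem-2} in Appendix \ref{app-B},
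$$\nu_{s,t}=\sum_\ell m_\ell\,\nu_{s,t}^\ell,$$
where $\nu^\ell_{s,t}$ is the barycenter of the $\ell$-th triple.

(a) By (B1), $\E_\w[X_1{\bf 1}_{Q_1}(X_1)]=m_1\sum_jw_jz_j$ for positive weights. The identity extends to the boundary by (B3). Thus $\w$ is an affine function of the mean of a bounded statistic, and its sample mean gives the estimator.

(b) Fix $0<\eta<1/2$ and $s\in I=[\eta,1-\eta]$. By (B2), $\nu^\ell_{s,t}$ has density at most $s^{-d}\|\mu_3^\ell\|_\infty$. For all but finitely many $\ell$, Proposition \ref{prop-4}(a) therefore bounds the measures $\nu^\ell_{s,t}$, $t\in I$, by a single measure of mass at most $s^{-d}A$. For each remaining $\ell$, a multiple of Lebesgue measure on $Q_\ell$ is such a bound. Summing with the coefficients $m_\ell$, we find a finite measure $\Lambda$ with $\nu_{s,t}\le\Lambda$ for all $t\in I$. Let $A'\ge1$ be its mass.

For any probability measure $\rho$ we have $\W_1(\rho,\nu_{s,t})\ge m_\ell\|\rho/m_\ell-\nu^\ell_{s,t}\|_{Q_\ell}$. So, for all large $\ell$, Proposition \ref{prop-4}(b) gives
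\begin{equation}\label{ball}
\big|\{t\in I:\W_1(\rho,\nu_{s,t})<\zeta_\ell\}\big|\le e^{-2^{\ell d}/32},\qquad\zeta_\ell=c_0s(1-s)m_\ell\varrho_\ell2^{-\ell}.
\end{equation}
Let $\ell(n)$ be the least $\ell$ with $2^{\ell d}\ge32n(1+\log A')$. By \eqref{change} with $U=\R^d$, for all large $n$,
$$\int_I\PP_{\w(s,t)}\big\{\W_1(\widehat\mu_n,\nu_{s,t})<\zeta_{\ell(n)}\big\}\,dt\le e^{-n}.$$
The probabilities are therefore summable in $n$ for almost every $t\in I$, and the Borel--Cantelli lemma applies. The threshold $\zeta_{\ell(n)}$ has order $n^{-1/d}(\log n)^{-5/2}$, so it eventually exceeds $n^{-1/d}(\log n)^{-3}$. Letting $\eta\to0$ along a sequence proves the assertion for every $s$ and almost every $t$. Fubini's theorem gives (b).

(c) Write $\w=\w(s,t_0)$, and choose $\eta$ so that $s$ and $t_0$ lie in the interior of $I$. Take the least $\ell$ with $e^{-2^{\ell d}/32}<\delta$. For small $\delta$, inequality \eqref{ball} with $\rho=\nu_{s,t_0}$ gives some $t$ with $|t-t_0|\le\delta/2$ and $\W_1(\nu_{s,t},\nu_{s,t_0})\ge\zeta_\ell$. Then $|\w(s,t)-\w|\le\delta$, and $\zeta_\ell$ has order $(\log(1/\delta))^{-1/d}(\log\log(1/\delta))^{-5/2}$.
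\end{proof}

The exponent in (b) is optimal in $\W_p$ when $d>2p$. Indeed, changing one observation changes $\W_p^p(\mu_{0,n},\mu_0)$ by at most $d^{p/2}/n$. The bounded differences inequality, \eqref{FG} and the Borel--Cantelli lemma then give $\W_p(\mu_{0,n},\mu_0)=O(n^{-1/d})$ almost surely. By \eqref{cal}, for the triple of Theorem \ref{th-2} and almost every $\w$, the calibrated barycenter satisfies
$$\W_p\big(\mu^*_{B,n},\mu_B(\w)\big)=n^{-1/d+o(1)}\qquad\PP_\w\text{-a.s.}$$

\section{Candidate models with only finite second moments}\label{sec-4}

The consistency theorem of \citet{APY25} does not require bounded supports. On the line, Proposition \ref{prop-1}(a) gives a parametric rate in the same generality for targets in the barycentric class. In the plane this fails as badly as possible. The proof uses components of small mass at rapidly growing distances, in the spirit of the slow-rate theorems of \citet{D83}.

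\begin{theorem}\label{th-3}
Let $d\ge2$ and let $\delta_n>0$ tend to zero. There is a fixed collection $\M$ of three absolutely continuous measures in $\mathcal P_2(\R^d)$ such that $\RR_{n,2}(\M)\ge\delta_n$ for all $n$.
\end{theorem}

\begin{proof}
Dilating the candidates multiplies the risk by the same factor. We may therefore assume $\delta_n\le1/2$ and prove the bound $\delta_n/32$. Choose integers $0=n_1<n_2<\cdots$ such that $\delta_n\le1/\ell$ for $n>n_{\ell-1}$. Put
$$m_\ell=\frac{16^{-\ell}}{n_\ell}\quad(\ell\ge2),\qquad m_1=1-\sum_{\ell\ge2}m_\ell,\qquad\varrho_\ell=\frac1{\ell\sqrt{m_\ell}}.$$
Then $\varrho_{\ell+1}\ge2\varrho_\ell$, and $\sum_{k\ge\ell}m_k\le1/(8n_\ell)$ for $\ell\ge2$. Starting at the origin, place cubes $Q_\ell$ of side $\varrho_\ell$ in a row, leaving a gap $2\sqrt d\,\varrho_{\ell+1}$ after $Q_\ell$. The cube $Q_\ell$ lies within distance $C_d\varrho_\ell$ of the origin. Since $\sum m_\ell\varrho_\ell^2<\infty$, any measures $\mu_j=\sum_\ell m_\ell\mu_j^\ell$ with $\mu_j^\ell$ a probability measure on $Q_\ell$ have finite second moments. Lemma \ref{lem-2} applies to them.

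Fix $s=1/2$ and omit it from the notation. We choose the components inductively, all with bounded densities, starting with an arbitrary triple in $Q_1$. Once the components with index below $\ell$ are fixed, the densities of $\sum_{k<\ell}m_k\nu_t^k$, $t\in[1/4,3/4]$, form an uncountably indexed family in the separable space $L^1$. Hence two of them, with indices $t_\ell<t_\ell'$, are within $1/(4n_\ell)$ of each other. In $Q_\ell$ put a rescaled copy of the triple that Lemma \ref{lem-3} in Appendix \ref{app-C} provides for these two values.

For the resulting candidates, $\|\nu_{t_\ell}-\nu_{t'_\ell}\|_1\le1/(2n_\ell)$. So the total variation distance between their $n$-fold products is at most $1/4$ for $n\le n_\ell$. On the other hand, $\nu_{t_\ell}$ gives mass at least $3m_\ell/4$ to a subset of $Q_\ell$ whose open $\varrho_\ell/8$-neighbourhood has mass at most $m_\ell/4$ under $\nu_{t'_\ell}$. Hence
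$$\W_2(\nu_{t_\ell},\nu_{t_\ell'})\ge\sqrt{m_\ell/2}\;\frac{\varrho_\ell}8\ge\frac1{12\ell}.$$
For $n_{\ell-1}<n\le n_\ell$, Le Cam's two-point inequality gives
$$\RR_{n,2}(\M)\ge\frac12\cdot\frac1{12\ell}\cdot\Big(1-\frac14\Big)=\frac1{32\ell}\ge\frac{\delta_n}{32}.$$
\end{proof}

\section{Conclusions}\label{sec-5}

For targets in the barycentric class, consistency of barycentric aggregation extends to every dimension, but the benefit of having few parameters need not. For absolutely continuous candidates on the unit cube, the worst-case minimax rate in $\W_1$ is at most $n^{-1/2}$, up to logarithms, if $J=2$ or $d\le2$. The first case is Proposition \ref{prop-1}(b), and the second follows from the empirical-measure bounds of \citet{FG15}. For $J\ge3$ and $d\ge3$, the rate is exactly $n^{-1/d}$. The same rate is exact in $\W_2$ for $J\ge3$ and $d\ge5$, so in the worst case no method improves on the calibrated barycenter by more than a constant. Its exponent already occurs for one fixed triple and almost every weighting vector.

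Our examples do not satisfy uniform density bounds, and they do not exclude faster rates under quantitative regularity assumptions such as those of \citet{CDM24}. We also leave open the slowest possible exponent in $\W_2$ for fixed, compactly supported candidates in dimensions two and three.

\appendix
\section{Supplementary material for Section \ref{sec-2}}\label{app-A}

\begin{proof}[Proof of Proposition \ref{prop-1}]
(a) On the line, $\W_2$ is the $L^2$ distance between quantile functions, and $\mu_B(\w)$ has quantile function $\sum_jw_jq_j$, where $q_j$ is that of $\mu_j$. Put $\|q\|_\eta=\int_\eta^{1-\eta}|q|$. On the finite-dimensional span of the $q_j$, the kernels of these seminorms decrease to $\{0\}$ as $\eta\downarrow0$. So, for some $\eta>0$, the seminorm is equivalent on this span to the $L^2$ norm.

Choose $\widehat\w$ to minimize $\|\sum_jw_jq_j-q_{0,n}\|_\eta$, where $q_{0,n}$ is the empirical quantile function. Then
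$$\W_2(\mu_B(\widehat\w),\mu_0)\le C_\M\|q_{0,n}-q_0\|_\eta=C_\M\int_\R|\overline F_n(x)-\overline F(x)|\,dx.$$
Here $F_n$ and $F$ are the empirical and true distribution functions, and the bar denotes truncation to $[\eta,1-\eta]$. Let $V>0$ bound the second moments of the candidates, and hence that of $\mu_0$. For $x^2\le2V/\eta$, the integrand has mean at most $n^{-1/2}$. For other $x$, the value $F(x)$ is within $V/x^2<\eta/2$ of $0$ or $1$. The integrand then vanishes unless $|F_n(x)-F(x)|\ge\eta/2$, which has probability at most $4V/(n\eta^2x^2)$. Integrating proves (a).

(b) We use the minimum distance method of \citet{Y85}. The barycenters of two measures form a constant-speed $\W_2$ geodesic of length at most $\sqrt d$. Take $n+1$ equally spaced points $\nu_0,\dots,\nu_n$ on it, and let $\nu_*$ be one within $\sqrt d/n$ of $\mu_0$. For each pair, choose a $1$-Lipschitz $f_{ik}$ with $\int f_{ik}\,d(\nu_i-\nu_k)=\W_1(\nu_i,\nu_k)$. Put $\|\rho\|_*=\max_{i,k}|\int f_{ik}\,d\rho|$, and let $\widehat\nu$ minimize $\|\nu_i-\mu_{0,n}\|_*$. Then
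$$\W_1(\widehat\nu,\nu_*)=\|\widehat\nu-\nu_*\|_*\le2\|\nu_*-\mu_{0,n}\|_*\le2\sqrt d/n+2\|\mu_0-\mu_{0,n}\|_*.$$
Each $f_{ik}$ has oscillation at most $\sqrt d$ on the cube. By Hoeffding's inequality and a union bound, the last term has mean at most $C\sqrt{d\log n/n}$. This proves the case $p=1$. The case $p=2$ follows from $\W_2^2\le\sqrt d\,\W_1$.
\end{proof}

\section{Supplementary material for Section \ref{sec-3}}\label{app-B}

The first lemma is an error bound of the type introduced by \citet{H52}. The norm $\|\cdot\|_1$ is the total mass of the absolute value of a signed measure or array.

\begin{lemma}\label{lem-1}
Fix probability vectors on three finite sets of labels, and a set $\mathcal S$ of triples that carries some nonnegative array with these marginals. There is a constant $C_*$, depending only on these data, with the following property. Suppose that $\mu_1,\mu_2,\mu_3$ give the prescribed masses to disjoint labelled pieces, and that a coupling $\pi$ has mass $\omega$ on triples outside $\mathcal S$. Then some coupling $\pi'$ is carried by $\mathcal S$ and satisfies $\|\pi-\pi'\|_1\le C_*\omega$.
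\end{lemma}

\begin{proof}
The nonnegative arrays with the given marginals form a polytope. There is $c>0$ such that each of its vertices is either carried by $\mathcal S$ or has mass at least $c$ outside $\mathcal S$. Write the array $P$ of $\pi$ as a convex combination of vertices. Those of the second kind have total coefficient at most $\omega/c$. Replacing them by a fixed array carried by $\mathcal S$ gives an array $P'$ carried by $\mathcal S$, with the same marginals and $\|P-P'\|_1\le2\omega/c$.

On each triple with $P>P'$, multiply $\pi$ by $P'/P$. Let $\rho_1,\rho_2,\rho_3$ be the marginals of the removed measure. Their masses on the pieces are the marginals of $(P-P')_+$, which equal those of $(P'-P)_+$. On each triple with $P'>P$, add $P'-P$ times the product of the normalized restrictions of $\rho_1,\rho_2,\rho_3$ to its three pieces. The result is a coupling $\pi'$ with array $P'$, and $\|\pi-\pi'\|_1\le\|P-P'\|_1$.
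\end{proof}

\begin{lemma}\label{lem-2}
Let $Q_1,Q_2,\dots$ be cubes with $\operatorname{dist}(Q_\ell,Q_k)\ge2\operatorname{diam}Q_\ell$ for all $k\ne\ell$. Let $\mu_j=\sum_\ell m_\ell\mu_j^\ell\in\mathcal P_2(\R^d)$, $j=1,2,3$, where $m_\ell>0$ and $\mu_j^\ell$ is an absolutely continuous probability measure on $Q_\ell$. For positive weights,
$$\mu_B(\w)=\sum_\ell m_\ell\,\mu_B^\ell(\w),$$
where $\mu_B^\ell(\w)$ is the barycenter of $\mu_1^\ell,\mu_2^\ell,\mu_3^\ell$.
\end{lemma}

\begin{proof}
Relabel the candidates so that $w_1\ge1/3$, and let $(\xi_1,\xi_2,\xi_3)$ be optimally coupled. When $\xi_1\in Q_\ell$, call $j\in\{2,3\}$ misplaced if $\xi_j\notin Q_\ell$. Replace each misplaced $\xi_j$ by a draw from the law of $\xi_j$ conditioned on $\{\xi_j\in Q_\ell,\ \xi_1\notin Q_\ell\}$. This preserves the marginals, because
$$\PP(\xi_1\in Q_\ell,\ \xi_j\notin Q_\ell)=\PP(\xi_j\in Q_\ell,\ \xi_1\notin Q_\ell).$$
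Put $D=\operatorname{diam}Q_\ell$. The terms of $C_\w$ involving a misplaced index total at least $\frac43D^2\sum w_j$ before the replacement and at most $D^2\sum w_j$ after it, where the sums run over the misplaced indices. The other terms do not change. By optimality, almost surely no index is misplaced. The restriction of the coupling to $Q_\ell^3$ therefore has marginals $m_\ell\mu_j^\ell$, and it must be optimal for them. Now apply (B1).
\end{proof}

\section{Supplementary material for Section \ref{sec-4}}\label{app-C}

The following lemma adapts the two-point instability in \citet[Figure 1]{CDM24}, so that the switch is triggered by the weights.

\begin{lemma}\label{lem-3}
Let $d\ge2$ and $1/4\le t_-<t_+\le3/4$. There are three bounded probability densities on $[0,1]^d$, and sets $E_-,E_+\subset[0,1]^d$ at distance at least $1/8$, such that $\nu_{1/2,t_-}(E_-)\ge3/4$ and $\nu_{1/2,t_+}(E_+)\ge3/4$.
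\end{lemma}

\begin{proof}
Fix $t_*\in(t_-,t_+)$. In the first two coordinates of $[-2,2]^d$, put
$$z_1=(1,-t_*/8),\qquad z_2=(1,(1-t_*)/8),\qquad z_3=(0,1).$$
First let $\mu_j$ be uniform on $\{z_j,-z_j\}$. For $\w=\w(1/2,t)$ with $t\in\{t_-,t_+\}$, the cost of the points $\sigma_jz_j$, $\sigma_j=\pm1$, is a constant minus twice
$$w_1w_2\langle z_1,z_2\rangle\sigma_1\sigma_2+\frac{\sigma_3}{16}\big(w_2(1-t_*)\sigma_2-w_1t_*\sigma_1\big).$$
Since $w_1w_2\ge3/64$ and $\langle z_1,z_2\rangle>0.99$, the coefficient of $\sigma_1\sigma_2$ exceeds $1/32$. The second term has modulus at most $1/32$. The maximum is therefore attained exactly when $\sigma_2=\sigma_1$ and $\sigma_3=\operatorname{sign}(t-t_*)\sigma_1$. The uniform law on these two sign vectors has the correct marginals, so it is the unique optimal coupling. By (B1), the unique barycenter is uniform on
$$\pm\Big(\frac12,\ \frac{t-t_*}{16}+\frac{\operatorname{sign}(t-t_*)}2\Big).$$
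The supports for $t_-$ and $t_+$ are at distance at least $1$. Let $E_-$ and $E_+$ be their open $1/4$-neighbourhoods. By (B3), spreading each atom of the candidates over a sufficiently small ball gives the required masses. Rescaling $[-2,2]^d$ to the unit cube completes the proof.
\end{proof}

\end{document}
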